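# The Worst-Case Loss of Reduced-Rank L1-Norm Principal-Component Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Reduced-rank L1-norm principal-component analysis (RR L1-PCA) replaces the $K$ L1-norm principal components of $N$ data points by those of their rank-$d$ SVD approximation. Its known guarantee bounds the loss in the L1 metric linearly in the first discarded singular value $\sigma_{d+1}$. We study how far this guarantee can be improved. For every $K$, the loss is at most quadratic in $\sigma_{d+1}$ if $\sigma_K^2+\dots+\sigma_d^2>\sigma_1^2+\dots+\sigma_{K-1}^2$. If this inequality is strictly reversed and $K$ is the order of a Hadamard matrix, we construct, for all large $N$, data with the given singular values on which the loss is linear. In that case, unless the retained singular values satisfy a critical equality, the worst-case loss is asymptotic to $\sqrt{NK(\sigma_{d+1}^2+\dots+\sigma_{d+m}^2)}$ as $N\to\infty$ and $\sqrt N\sigma_{d+1}\to0$. Here $m<K$ is an explicit function of the retained singular values, which are held fixed. Moreover, the exact L1 subspace can then contain $m$ directions orthogonal to the whole retained subspace, however small $\sigma_{d+1}$ is.**

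***Index Terms*—Hadamard matrices, L1-norm, low-rank approximation, lower bounds, PCA.**

## I. Introduction

Principal-component analysis (PCA) summarizes data by a low-dimensional subspace, but a few outliers can move that subspace arbitrarily. L1-norm PCA (L1-PCA) limits their influence by maximizing the sum of the absolute projections [2], [3]. For $N$ points of rank $r$, its $K$ components (L1-PCs) can be found exactly with cost $\mathcal O(N^{(r-1)K+1})$ [4]. Cheaper approximate solvers include those of [2], [3], [5], [6].

Kamrani *et al.* [1] proposed to reduce the rank from $r$ to $d\ge K$ by singular-value decomposition (SVD) and then solve L1-PCA exactly. Among other bounds, they proved that the resulting gap $\xi_d$ in the L1 metric satisfies

$$\xi_d\le\sqrt{\min\{r-d,K\}\,NK}\;\sigma_{d+1}.\tag{1}$$

Such a guarantee is useful because it can be evaluated before any L1-PCA computation. We ask for the best guarantee that the size and the singular values of the data can provide.

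For $K=1$, the squared metric is a binary quadratic form, and truncation changes it by at most $N\sigma_{d+1}^2$. Estimates of this kind are standard; see [7] for a recent treatment. For $K\ge2$, the metric is the nuclear norm of $XB$, where $X$ is the data matrix and $B$ is a sign matrix, and the quadratic estimate no longer applies. The obstacle is that $XB$ can be rank deficient at the optimum. Convergence analyses of L1-PCA solvers either accommodate rank deficiency [8] or exclude it in some of their results [9]. To our knowledge, it has not been related to the singular values of $X$.

We establish this relation and obtain three results.

1. For every $K$, we give guarantees whose linear term involves fewer than $K$ discarded singular values. It vanishes under an energy condition on the retained ones.
2. We construct matrices that attain this linear term, including its constant, when $K$ is a Hadamard order and the retained values are noncritical. For other $K$, we locate the boundary between linear and quadratic loss within a factor that tends to 1 as $K$ grows.
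3. For large $K$, equal retained values and equal discarded values, we identify a range of $\sigma_{d+1}$ in which the best improvement of (1) is the square root of a logarithm, up to absolute constants.

Our upper bounds extend the bit-flipping argument that Markopoulos *et al.* gave for one component [5, Props. 3 and 5], which also underlies [1, Lemma 7].

Section II fixes notation. Section III presents the improved guarantees, and Section IV presents their limits. Section V concludes. The main proofs are in the Appendix.

## II. L1-PCA and Rank Reduction

Let $X=[x_1,\dots,x_N]\in\mathbb R^{D\times N}$ have rank $r$ and singular values $\sigma_1\ge\dots\ge\sigma_r>0$. Throughout, $K\le d<r$ and $\sigma_d>\sigma_{d+1}$. We call $(\sigma_1,\dots,\sigma_d)$ the *retained profile* and $(\sigma_{d+1},\dots,\sigma_r)$ the *tail*. As in [1], we write

$$\lambda_{a\to b}=\Big(\sum_{i=a}^b\sigma_i^2\Big)^{1/2},$$

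where $\sigma_i=0$ for $i>r$ and empty sums vanish. The symbols $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the entrywise L1, Frobenius and nuclear norms, and $\|\cdot\|$ is the Euclidean norm. A *contraction* is a matrix of spectral norm at most 1. An integer $K'$ is a *Hadamard order* if some $H\in\{\pm1\}^{K'\times K'}$ satisfies $HH^\top=K'I$. Every power of two is a Hadamard order.

Let $\mathbb S_{D,K}$ be the set of $D\times K$ matrices with orthonormal columns. It was shown in [4] that, for any matrix $X$ with $D\ge K$ rows,

$$F(X):=\max_{Q\in\mathbb S_{D,K}}\|X^\top Q\|_1=\max_{B\in\{\pm1\}^{N\times K}}\|XB\|_*.\tag{2}$$

Consequently, $\|X^\top Q\|_1\le F(X)$ for every $D\times K$ contraction $Q$.

Let $P_d$ project onto the *retained subspace*, which is spanned by the top $d$ left singular vectors, and let $X_d=P_dX$. RR L1-PCA returns L1-PCs of $X_d$ that lie in this subspace [1, Lemma 1]. Their metric on $X$ is therefore $F(X_d)$. With $f^*=F(X)$, the gap and the accuracy are

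$$\xi_d=f^*-F(X_d),\qquad \rho_d=F(X_d)/f^*.$$

We denote by $\Xi$ the supremum of $\xi_d$ over all matrices with $N$ columns and the given singular values. Thus, $\Xi$ is the best gap guarantee that can be computed from those numbers.

## III. Improved Bounds on Solution Approximation

### A. Singular Values at the Optimum

For $0\le j\le K-1$, define

$$\Delta_j=(j+1)\lambda_{K-j\to d}^2-\lambda_{1\to K-j-1}^2.\tag{3}$$

These numbers increase with $j$, and $\Delta_{K-1}>0$. The *deficiency index* $m$ is the number of negative $\Delta_j$. Equivalently,

$$m=\max\big\{0\le i\le K-1:\ i\,\lambda_{K-i+1\to d}^2<\lambda_{1\to K-i}^2\big\}.\tag{4}$$

The profile is *critical* if $\Delta_m=0$. Otherwise, $\Delta_m>0$.

We also need a margin that does not depend on $N$. Put $b=\lambda_{1\to K-j-1}$ and $a_h=\sqrt{j+1}\,\lambda_{K-j\to K-j+h-1}$ for $1\le h\le d-K+j+1$. If $\Delta_j>0$, define

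$$\kappa_j=\max_{h:\,a_h>b}\ \frac{a_h-b}{2\sqrt K}\Big(\frac{a_h-b}{10a_h}\Big)^{h/4}>0.\tag{5}$$

**Theorem 1.** *Let $Q$ be any maximizer in (2) and let $B=\operatorname{sgn}(X^\top Q)$. Let $\mu_1\ge\dots\ge\mu_K$ be the singular values of $XB$, and put $\mu_{K+1}=0$. If $\Delta_j>0$, then*

$$\mu_{K-j}+\mu_{K-j+1}\ge\max\{\Delta_j/f^*,\ \kappa_j\}.\tag{6}$$

In particular, $XB$ has rank at least $K-m$ for a noncritical profile. The case $j=K-1$ gives $f^*\ge\sqrt K\lambda_{1\to d}$, as in [1, Lemma 7].

### B. Gap, Accuracy, and Subspace Bounds

Let $\theta_1\ge\dots\ge\theta_K$ be the principal angles between the span of an exact solution $Q$ and the retained subspace. Their sines are the singular values of $(I-P_d)Q$.

**Theorem 2.** *For every $X$, every $K$, and every $j$ with $\Delta_j>0$,*

$$\xi_d\le\sqrt{NK}\,\lambda_{d+1\to d+j}+\frac{2NK\sigma_{d+1}^2}{\kappa_j},\qquad \sin\theta_{j+1}\le\frac{2\sqrt{NK}\,\sigma_{d+1}}{\kappa_j}.\tag{7}$$

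*If $\lambda_{K\to d}>\lambda_{1\to K-1}$, then also*

$$\rho_d\ge1-\frac{NK\,\sigma_{d+1}^2}{\lambda_{K\to d}^2-\lambda_{1\to K-1}^2}.\tag{8}$$

The angle bound resembles Wedin's theorem for standard PCA [10], with a comparison of energies in place of a gap between singular values. The hypothesis of (8) requires $d\ge2K-1$. If the retained singular values are equal, that rank also suffices.

## IV. Limits of Improvement

### A. A Small Example

Let $K=d=2$, $0<\epsilon<\sqrt2$, and

$$X=\begin{bmatrix}3&3&0\\1&-1&0\\0&0&\epsilon\end{bmatrix}.$$

The retained subspace is $\operatorname{span}(e_1,e_2)$. Every column of $X_2B$ is $\pm6e_1$ or $\pm2e_2$, so $\|X_2B\|_*$ equals $6\sqrt2$, $8$ or $2\sqrt2$. The maximum $6\sqrt2$ occurs only at rank one, and it is attained only by bases whose span contains $e_1$.

The third point adds at most $\sqrt2\epsilon$, with equality only if the span contains $e_3$. The basis $(e_1\pm e_3)/\sqrt2$ attains both values. Hence $\xi_2=\sqrt2\epsilon$, and the exact L1 subspace is $\operatorname{span}(e_1,e_3)$ for every $\epsilon$. It misses $e_2$ even as $\sigma_2/\sigma_3\to\infty$.

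### B. Prescribed Singular Values

The next theorem produces this behavior for every profile that satisfies an energy inequality.

**Theorem 3.** *Let $K'\le K$ be a Hadamard order, let $1\le j<K'$, and suppose that*

$$j\,\lambda_{K-j+1\to d}^2<\lambda_{1\to K'-j}^2.\tag{9}$$

*There are numbers $N_0$ and $F_0$, independent of the tail, with the following property. For every tail and every $N\ge\max\{N_0+1,r\}$, some $X\in\mathbb R^{r\times N}$ with the prescribed singular values has $F(X_d)=F_0$ and*

$$\xi_d\ge\sqrt{(N-N_0)K'}\;\lambda_{d+1\to d+j}.\tag{10}$$

*If $K'=K$ and $r\le d+j$, the span of every exact solution for this $X$ contains all $r-d$ discarded left singular vectors.*

Since $F_0$ is fixed, the relative loss $1-\rho_d$ is also linear in a small $\sigma_{d+1}$. For $K'=K$, condition (9) is exactly the inequality in (4). A quadratic loss, on the other hand, occurs for every profile.

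**Proposition 1.** *For every $K$, all prescribed singular values, and every $N\ge r$, some $X$ satisfies*

$$F(X_d)\le K\lambda_{1\to d},\qquad (f^*)^2\ge F(X_d)^2+K(N-d)\sigma_{d+1}^2.$$

Taking $j=m$ in Theorems 2 and 3, and using Proposition 1 when $m=0$, gives our main conclusion.

**Corollary 1.** *Let $K$ be a Hadamard order and let the retained profile be noncritical. There are $N_0$ and $C$, depending only on $K$ and that profile, such that for every tail and every $N\ge\max\{N_0+1,r\}$,*

$$\sqrt{(N-N_0)K}\,\lambda_{d+1\to d+m}\ \le\ \Xi\ \le\ \sqrt{NK}\,\lambda_{d+1\to d+m}+CN\sigma_{d+1}^2.\tag{11}$$

*If $m=0$ and $\sqrt N\sigma_{d+1}\le\lambda_{1\to d}$, then also $\Xi\ge(N-d)\sigma_{d+1}^2/(3\lambda_{1\to d})$.*

Table I evaluates this result for a tail of $K$ equal values. With $\tau=\sqrt N\sigma_{d+1}$, bound (1) equals $K\tau$ in every row.

**TABLE I.** Worst-case gap as $N\to\infty$ and $\tau\to0$, for a Hadamard order $K\ge2$ and a noncritical profile.

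| Retained profile | $m$ | Leading term of $\Xi$ |
|---|---|---|
| $\sigma_1^2>(K-1)\lambda_{2\to d}^2$ | $K-1$ | $\sqrt{K(K-1)}\,\tau$ |
| Equal values, $d=K$ | $\max\{i:i(i+1)<K\}$ | $\sqrt{Km}\,\tau\approx K^{3/4}\tau$ |
| Equal values, $3K/2\le d\le2K-3$ | $1$ | $\sqrt K\,\tau$ |
| Equal values, $d\ge2K-1$ | $0$ | $\Theta(\tau^2)$ |

*a) Other values of $K$:* Let $K\ge2$, and let $K'$ be the largest Hadamard order not exceeding $K$. Condition (9) holds for $j=m-(K-K')$ whenever this number is positive. It also holds for $j=1$ whenever

$$\lambda_{K\to d}^2<\frac{K'-1}{K-1}\,\lambda_{1\to K-1}^2,$$

because the singular values are ordered. Paley [11] showed that $q+1$ is a Hadamard order for every prime $q\equiv3\pmod4$. The prime number theorem for arithmetic progressions then gives $K'/K\to1$. Thus, the hypothesis of (8) is asymptotically sharp as $K\to\infty$ through all integers.

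*b) Similarity of the components:* The method of [1] was motivated by the conjecture that a close rank-$d$ approximation has similar L1-PCs, and [1] proves this in terms of the metric. Theorem 3 shows that it fails in terms of the returned subspace. If $K$ is a Hadamard order, $m\ge1$ and $r=d+m$, then $m$ principal angles can equal $\pi/2$ for an arbitrarily small tail. For a noncritical profile, (7) shows that all the other angles tend to zero with $\tau$.

### C. Intermediate Tail Sizes

The margin $\kappa_j$ can be exponentially small. The following theorem shows that this reflects the true behavior of the gap.

**Theorem 4.** *Let $d\ge2K$, $r=d+K$, and $e^{-K/256}\le\tau\le1/d$. Let $\sigma_1=\dots=\sigma_d=1$ and $\sigma_{d+1}=\dots=\sigma_r=\tau/\sqrt N$. For all sufficiently large $N$,*

$$\frac{K\tau}{64\sqrt{\ln(1/\tau)}}\ \le\ \Xi\ \le\ \frac{11K\tau}{\sqrt{\ln(1/\tau)}}.\tag{12}$$

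Here $K$ need not be a Hadamard order, but it must be large for the range of $\tau$ to be nonempty. These profiles have $m=0$, so their gap is eventually quadratic. Nevertheless, (1) is within a factor $\mathcal O(\sqrt{\ln(1/\tau)})$ of the truth down to exponentially small $\tau$. In particular, the constant $C$ in (11) must sometimes be exponential in $K$. The relative bound (8) has no such factor.

## V. Conclusion

For Hadamard orders $K$ and noncritical profiles, the retained singular values determine whether the worst-case loss of RR L1-PCA is linear or quadratic in a small tail. In the linear case, (11) gives the exact leading term. We have not determined the rate at critical profiles, the exact boundary for other $K$, or the best dependence on $K$ in (8). Our lower bounds concern the method without the optional refinement of [1, Sec. III-B].

## Appendix

### A. Proof of Theorem 1

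Write $Q=[q_1,\dots,q_K]$ and $M=XB$. Let $z_1,\dots,z_K$ be orthonormal right singular vectors of $M$, and put $w_i=Qz_i$. We have $\langle M,Q\rangle=f^*\ge\|M\|_*$. This forces $w_i$ to be the corresponding left singular vector whenever $\mu_i>0$. Hence

$$M=\sum_i\mu_iw_iz_i^\top,\qquad G:=MQ^\top=\sum_i\mu_iw_iw_i^\top,\qquad \operatorname{Tr}G=f^*.$$

Set

$$p=K-j-1,\quad P=\sum_{i\le p}w_iw_i^\top,\quad \nu=\mu_{p+1}+\mu_{p+2},\quad \zeta_k=\|(I-P)q_k\|.$$

Then, for every vector $x$,

$$\sum_k\zeta_k^2=j+1,\qquad\sum_k(x^\top Pq_k)^2=\|Px\|^2.\tag{13}$$

**Lemma 1.** *For any $k$ and any set $A$ of data indices, put $x=\sum_{n\in A}B_{nk}x_n$ and $y=x^\top Pq_k$. Then*

$$\zeta_k^2\|(I-P)x\|^2\le y^2+\nu\,x^\top q_k,\tag{14}$$

$$\zeta_k\|(I-P)x\|\le|y|+\nu.\tag{15}$$

*Proof.* Negating the entries $B_{nk}$ with $n\in A$ changes $M$ to $M-2xe_k^\top$. By (2), every orthogonal matrix $O$ satisfies $\langle M-2xe_k^\top,OQ\rangle\le f^*$. Equivalently,

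$$\operatorname{Tr}((I-O)G)+2x^\top Oq_k\ge0.\tag{16}$$

Let $x'=(I-P)x$ and $q'=(I-P)q_k$. Since $D-p\ge2$, the range of $I-P$ contains a plane that contains both vectors. Let $O$ rotate this plane by an angle $\phi$ and fix its orthogonal complement.

The trace of $G$ on this plane is at most $\nu$. Since $G$ is symmetric, $\operatorname{Tr}((I-O)G)\le(1-\cos\phi)\nu$. Also,

$$x^\top Oq_k=y+\gamma\cos\phi+\beta\sin\phi,$$

where $\gamma=x'^\top q'$ and $\gamma^2+\beta^2=\zeta_k^2\|x'\|^2$. Therefore, (16) gives

$$\nu+2y+(2\gamma-\nu)\cos\phi+2\beta\sin\phi\ge0\quad\text{for all }\phi.$$

It follows that $(2\gamma-\nu)^2+4\beta^2\le(\nu+2y)^2$, that is, $\gamma^2+\beta^2\le y^2+\nu(y+\gamma)$. This is (14).

With $t=\zeta_k\|x'\|$, we obtain $t^2-y^2\le\nu(|y|+t)$, which implies (15). ∎

*First bound in (6).* Apply (14) with $A=\{n\}$, so that $x^\top q_k=|x_n^\top q_k|$. Summing over $n$ and $k$ and using (13) gives

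$$(j+1)\|(I-P)X\|_F^2-\|PX\|_F^2\le\nu f^*.$$

Since $P$ has rank $p$, we have $\|PX\|_F\le\lambda_{1\to p}$ and $\|(I-P)X\|_F\ge\lambda_{p+1\to r}$. Thus, $\Delta_j\le\nu f^*$.

*Second bound in (6).* Fix $h$ with $a:=a_h>b$, and put $\eta=(a-b)/(2a)\le1/2$. Let $v_n$ be the projection of $(I-P)x_n$ onto the top $h$ left singular vectors of $(I-P)X$. Since $PX$ has rank at most $p$, Weyl's inequality gives $\sum_n\|v_n\|^2\ge\lambda_{p+1\to p+h}^2$.

The unit sphere of $\mathbb R^h$ has a $\varrho$-net with at most $(1+2/\varrho)^h$ points [12, Sec. 4.2]. Take $\varrho=\sqrt{2\eta}$. We can then partition the $h$-dimensional space into $T\le(5/\eta)^{h/2}$ cells. Each cell has a unit vector $\omega$ such that $\omega^\top v\ge(1-\eta)\|v\|$ throughout the cell.

Define

$$c_{nk}=\big((1-\eta)\zeta_k\|v_n\|-|x_n^\top Pq_k|\big)_+.$$

Fix $k$ and a cell. Let $A$ consist of the indices $n$ for which $B_{nk}v_n$ lies in that cell and $c_{nk}>0$. For the corresponding $x$ and $y$, (15) gives

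$$\sum_{n\in A}c_{nk}\le\zeta_k\|(I-P)x\|-|y|\le\nu.$$

Hence $\sum_{n,k}c_{nk}^2\le KT\nu^2$. The triangle inequality in $\mathbb R^{N\times K}$ and (13) now yield

$$(1-\eta)a\le\sqrt{KT}\,\nu+b.$$

Since $(1-\eta)a-b=(a-b)/2$, maximizing over $h$ proves $\nu\ge\kappa_j$. ∎

### B. Proof of Theorem 2

Keep the preceding notation, and put $E=(I-P_d)M=(X-X_d)B$. Then $\|E\|_F^2\le NK\sigma_{d+1}^2$. Also, $F(X_d)\ge\langle P_dM,Q\rangle$, so

$$\xi_d\le\langle E,Q\rangle=\sum_iw_i^\top Ez_i.$$

For $i\le K-j$, Theorem 1 gives $\mu_i>0$. Therefore, $(I-P_d)w_i=Ez_i/\mu_i$ and $w_i^\top Ez_i=\|Ez_i\|^2/\mu_i$.

Collect the last $j$ vectors $w_i$ and $z_i$ in matrices $W$ and $Z$. Their contribution to the sum is

$$\langle(X-X_d)^\top W,\,BZ\rangle\le\lambda_{d+1\to d+j}\sqrt{NK}.$$

Consequently,

$$\xi_d\le\sqrt{NK}\,\lambda_{d+1\to d+j}+NK\sigma_{d+1}^2/\mu_{K-j}.$$

Substituting $\mu_{K-j}\ge\kappa_j/2$ proves the gap bound in (7). For $j=0$, substituting $\mu_K\ge\Delta_0/f^*$ proves (8).

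Finally, $(I-P_d)Q$ has spectral norm at most $\|E\|_F/\mu_{K-j}$ on $\operatorname{span}(z_1,\dots,z_{K-j})$. This subspace has codimension $j$, so the min-max principle gives the angle bound. ∎

### C. A Common Construction

Fix a retained profile, a Hadamard order $K'\le K$, and $1\le j<K'$. Split a Hadamard matrix of order $K'$ into its first $K'-j$ rows $H_1$ and its last $j$ rows $H_2$. Partition the retained coordinates into

$$\mathcal I_1=\{1,\dots,K'-j\},\quad\mathcal I_2=\{K'-j+1,\dots,K-j\},\quad\mathcal I_3=\{K-j+1,\dots,d\}.$$

The set $\mathcal I_2$ is empty if $K'=K$. We will use many short columns to control the optimal basis on $\mathcal I_1\cup\mathcal I_2$. The energy of $\mathcal I_3$ will be placed where it has little or no effect on the signs of the projections.

A *carrier system* is a finite family of triples $(i,t,v)$, with $i\in\mathcal I_1$, $t>0$ and $v\in\mathbb R^d$ supported on $\mathcal I_3$, such that

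$$2\sum vv^\top=\sum_{l\in\mathcal I_3}\sigma_l^2e_le_l^\top,\qquad 2\!\!\sum_{\text{triples with index }i}\!\!t^2<\sigma_i^2\quad(i\in\mathcal I_1).$$

Its *leakage* is

$$\varepsilon=2K'\max_\omega\sum_{(i,t,v)}\big(|v^\top\omega|-t/\sqrt{K'}\big)_+,$$

where $\omega$ is supported on $\mathcal I_3$ and $\|\omega\|^2=j/K'$. The system is *strict* if $\sqrt j\,\|v\|<t$ for every triple.

**Lemma 2.** *Given a carrier system and $\delta>0$, there are $N_0$ and $F_0$ such that, for every tail and every $N\ge\max\{N_0+1,r\}$, some $X\in\mathbb R^{r\times N}$ with the prescribed singular values has $F(X_d)=F_0$ and*

$$\xi_d\ge\sqrt{(N-N_0)K'}\,\lambda_{d+1\to d+j}-\varepsilon-\delta.$$

*For a strict system, the terms $\varepsilon$ and $\delta$ can be omitted, and the last assertion of Theorem 3 holds.*

*Proof.* *Step 1: The retained block.* Let

$$\mathcal A=\Big\{\sqrt{K'}e_i+\sum_{l\in\mathcal I_2}\chi_le_l:\ i\in\mathcal I_1,\ \chi\in\{\pm1\}^{\mathcal I_2}\Big\}.$$

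For $s>0$ and a positive integer $R$, form $Y\in\mathbb R^{d\times n_0}$ from the following columns:

- the two columns $te_i\pm v$ for each triple;
- $R$ copies of $sa/\sqrt R$ for each $a\in\mathcal A$;
- the two columns $se_1\pm t_le_l$ for each $l\in\mathcal I_2$;
- the column $t_ie_i$ for each $i\in\mathcal I_1$.

By symmetry of the signs, $YY^\top$ is diagonal, and it does not depend on $R$. Fix $s$ small enough that positive $t_l$ and $t_i$ can be chosen to give $YY^\top=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$.

Every column of $Y$ has exactly one nonzero coordinate in $\mathcal I_1$, and that coordinate is positive. Let $S\in\{0,1\}^{n_0\times(K'-j)}$ record its position.

*Step 2: The optimal bases for large $R$.* We have

$$\|Y^\top Q\|_1=s\sqrt R\,\Phi(Q)+\Psi(Q),\qquad\Phi(Q)=\sum_{a\in\mathcal A}\|Q^\top a\|_1,$$

where $\Psi$ is continuous and independent of $R$. Since $\|a\|^2=K$, we have $\Phi\le K|\mathcal A|$ on $\mathbb S_{d,K}$. Let $\mathcal Q$ be the set on which equality holds.

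This set is nonempty. It contains the matrix $Q_H$ whose first $K'$ columns carry $H_1/\sqrt{K'}$ on $\mathcal I_1$ and $H_2/\sqrt{K'}$ on $j$ rows of $\mathcal I_3$, and whose other columns are $e_l$, $l\in\mathcal I_2$.

Let $Q\in\mathcal Q$. Equality requires $a\in\operatorname{span}(Q)$ and $|a^\top q_k|=1$ for all $a$ and $k$. The first condition makes the rows of $Q$ in $\mathcal I_1\cup\mathcal I_2$ orthonormal, because $\mathcal A$ spans those coordinates. The second says that

$$\Big(\sqrt{K'}Q_{ik}+\sum_{l\in\mathcal I_2}\chi_lQ_{lk}\Big)^2=1\quad\text{for all }i\in\mathcal I_1\text{ and all }\chi.$$

Expanding in $\chi$ shows that exactly one summand is nonzero.

It follows that $Q$ has one column $\pm e_l$ for each $l\in\mathcal I_2$. We call the other $K'$ columns *main*. A main column has entries $\pm1/\sqrt{K'}$ on $\mathcal I_1$, vanishes on $\mathcal I_2$, and has squared norm $j/K'$ on $\mathcal I_3$. The signs of the main columns on $\mathcal I_1$ form a matrix $H'$ with $H'H'^\top=K'I$.

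Since $\Psi$ is bounded and $\mathbb S_{d,K}$ is compact, the distance from the maximizers of $\|Y^\top Q\|_1$ to $\mathcal Q$ tends to zero as $R\to\infty$.

*Step 3: Restricting the signs.* Define

$$F^\circ=\max_{B''\in\{\pm1\}^{n_0\times(K-K')}}\big\|Y[SH_1,\ B'']\big\|_*.$$

For $Q\in\mathcal Q$, let $Q^\circ$ be obtained by zeroing the rows in $\mathcal I_3$. By Step 2, neither $\Phi(Q^\circ)=K|\mathcal A|$ nor $\Psi(Q^\circ)$ depends on $Q$. The identity

$$|\alpha+\beta|+|\alpha-\beta|=2|\alpha|+2(|\beta|-|\alpha|)_+$$

gives $\Psi(Q)\le\Psi(Q^\circ)+\varepsilon$. Moreover, $Y^\top Q_H^\circ$ has signs $SH_1$ in its main columns, so $\|Y^\top Q_H^\circ\|_1\le F^\circ$. By continuity of $\Psi$, for all large $R$,

$$F(Y)\le F^\circ+\varepsilon+\delta.\tag{17}$$

Now suppose that the system is strict. For $Q\in\mathcal Q$, the main columns of $Y^\top Q$ have signs $SH'$. After the columns of $Y$ are normalized, these entries are bounded away from zero, uniformly in $Q$ and $R$. Hence, for large $R$, an optimal sign matrix $B$ equals $[SH',B'']$ up to a column permutation. Replacing $H'$ by $H_1$ preserves $BB^\top$ and thus preserves $\|YB\|_*$. Therefore,

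$$F(Y)=F^\circ.\tag{18}$$

Fix a sufficiently large $R$, and set $F_0=F(Y)$ and $N_0=n_0+j$.

*Step 4: Adding the tail.* Put $j'=\min\{j,r-d\}$ and

$$N_i=\big\lceil(N-N_0)\sigma_{d+i}^2/\lambda_{d+1\to d+j}^2\big\rceil,\qquad1\le i\le j'.$$

Then $\sum_iN_i\le N-n_0$. Let the first $d$ rows of $X$ be $[Y,0]$. For $i\le j'$, let row $d+i$ have $N_i$ entries equal to $\sigma_{d+i}/\sqrt{N_i}$ and zeros elsewhere. Use disjoint supports among the last $N-n_0$ columns. Choose any remaining rows with the prescribed norms so that all rows are mutually orthogonal, which is possible because $N\ge r$. Then $X$ has the required singular values, and $F(X_d)=F_0$.

Let $B^\circ=[SH_1,B'']$ attain $F^\circ$. Let $Q_1$ be the partial isometry in the polar decomposition of $YB^\circ$, so that $\|Y^\top Q_1\|_1\ge F^\circ$. The rows of $[H_2,0]$ lie in the null space of $B^\circ$, and hence in that of $Q_1$.

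Stack $Q_1$, the first $j'$ rows of $[H_2,0]/\sqrt{K'}$, and $r-d-j'$ zero rows. The result is a contraction. Evaluating the metric at it gives

$$f^*\ge F^\circ+\sqrt{K'}\sum_{i\le j'}\sigma_{d+i}\sqrt{N_i}\ \ge\ F^\circ+\sqrt{(N-N_0)K'}\,\lambda_{d+1\to d+j}.\tag{19}$$

Together with (17) or (18), this proves the gap bounds.

Finally, let the system be strict, $K'=K$ and $r\le d+j$. Then $X$ is block diagonal, so every $Q\in\mathbb S_{r,K}$ satisfies

$$\|X^\top Q\|_1\le F_0+\sqrt K\sum_{i\le j'}\sigma_{d+i}\sqrt{N_i}\;\|Q^\top e_{d+i}\|.$$

By (18) and the first inequality in (19), an optimal $Q$ has $\|Q^\top e_{d+i}\|=1$ for all $i\le j'$. Thus, each $e_{d+i}$ lies in its span. ∎

### D. Proofs of Theorem 3 and Proposition 1

*Theorem 3.* Put $\Lambda_1=\lambda_{1\to K'-j}$ and $\Lambda_3=\lambda_{K-j+1\to d}$. By (9), some $\alpha\in(0,1)$ satisfies $j\Lambda_3^2<\alpha\Lambda_1^2$. For each $i\in\mathcal I_1$ and $l\in\mathcal I_3$, take the triple with index $i$ and

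$$t=\frac{\sqrt\alpha\,\sigma_i\sigma_l}{\sqrt2\,\Lambda_3},\qquad v=\frac{\sigma_i\sigma_l}{\sqrt2\,\Lambda_1}\,e_l.$$

Then $2\sum_lt^2=\alpha\sigma_i^2$, $2\sum_ivv^\top=\sigma_l^2e_le_l^\top$, and $\sqrt j\|v\|<t$. This is a strict carrier system, so Lemma 2 applies. ∎

*Proposition 1.* Let the first $d$ rows of $X$ be $[\operatorname{diag}(\sigma_1,\dots,\sigma_d),0]$. Let row $d+1$ equal $\sigma_{d+1}/\sqrt{N-d}$ on the last $N-d$ columns and zero elsewhere. Complete $X$ with orthogonal rows of the prescribed norms. The Cauchy–Schwarz inequality gives $F(X_d)\le K\lambda_{1\to d}$.

Let $\bar Q\in\mathbb S_{d,K}$ be optimal for the diagonal block. Stacking $\cos\phi\,\bar Q$, the row $\sin\phi\,\mathbf 1_K^\top/\sqrt K$, and zero rows gives a contraction. For $0\le\phi\le\pi/2$, its metric is

$$\cos\phi\,F(X_d)+\sin\phi\,\sqrt{K(N-d)}\,\sigma_{d+1}.$$

Maximizing over $\phi$ proves the claim. ∎

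### E. Proof of Theorem 4

Put $L=\ln(1/\tau)$. The hypotheses give $\ln(2K)\le L\le K/256$. Hence $K>177$, $d>354$ and $L>5$.

*Upper bound.* Take $h=\lceil L\rceil$ and $j=\lceil4K/h\rceil-1$. Then $j\le K-1$, $j\le4K/L$ and $h\le d-K$. In (5), we have $a_h=\sqrt{(j+1)h}\ge2\sqrt K\ge2b$. Thus, $\Delta_j>0$ and $\kappa_j\ge\frac12\,20^{-h/4}$. Since $20^{h/4}\le e^{3(L+1)/4}$, (7) gives

$$\xi_d\le\sqrt{Kj}\,\tau+9K\tau^{5/4}\le11K\tau/\sqrt L.$$

The last step uses $\sqrt L\,e^{-L/4}\le1$.

*Lower bound.* Let $K'$ be the largest power of two not exceeding $K$, and now set

$$j=\Big\lfloor\frac K{256L}\Big\rfloor,\quad p=K'-j,\quad h=d-K+j,\quad u^2=\frac p{2j},\quad T=\lceil e^{u^2/2}\rceil.$$

Then $1\le j\le K'/2$, $u^2\ge32L$, $p\le h\le d$, and $K'j\ge K^2/(1024L)$.

Choose $T$ independent, uniformly random orthonormal bases of $\mathbb R^h$, and scale all their vectors by $\sqrt h$. The resulting family $\mathcal G$ satisfies $\sum_{g\in\mathcal G}gg^\top=hTI$. For a unit vector $\omega$, let $V_n(\omega)$ be the average of $(|g^\top\omega|-u)_+$ over the $n$-th basis. By the Cauchy–Schwarz inequality, $V_n$ is 1-Lipschitz and takes values in $[0,1]$.

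The variable $g^\top\omega$ is symmetric, and its even moments are at most those of a standard Gaussian. Hence $\Pr(|g^\top\omega|>x)\le2e^{-x^2/2}$, and so $\mathbb EV_n\le2e^{-u^2/2}$. Using $e^V\le1+2V$ on $[0,1]$ and independence, we obtain $\mathbb E\exp(\sum_nV_n(\omega))\le e^8$.

Sum this estimate over a $(1/T)$-net with at most $(3T)^h$ points, and extend to all $\omega$ by the Lipschitz property. Some realization then satisfies, for every unit $\omega$,

$$\sum_{g\in\mathcal G}(|g^\top\omega|-u)_+\le h\big(9+h\ln(3T)\big)\le d^2u^2.\tag{20}$$

Identify $\mathbb R^h$ with the coordinates $\mathcal I_3$. For each $i\in\mathcal I_1$ and $g\in\mathcal G$, take the triple with $t=(4hT)^{-1/2}$ and $v=(2hTp)^{-1/2}g$. These triples form a carrier system, with $2\sum t^2=1/2$ for each $i$. By (20), its leakage satisfies

$$\frac{\varepsilon}{\sqrt{K'j}}\le\sqrt{\frac{2p}{hT}}\;d^2u^2\le\sqrt2\,d^2u^2e^{-u^2/4}\le5d^2\tau^4\le\frac\tau8.$$

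Here we used $u^2e^{-u^2/8}\le3$, $e^{-u^2/8}\le\tau^4$ and $\tau\le1/d$.

Apply Lemma 2 with $\delta=\sqrt{K'j}\,\tau/8$. For all large $N$,

$$\xi_d\ge\sqrt{K'j}\,\tau\Big(\sqrt{1-N_0/N}-\frac14\Big)\ge\frac{\sqrt{K'j}\,\tau}2\ge\frac{K\tau}{64\sqrt L}.\qquad∎$$

## References

[1] H. Kamrani, A. Zolghadr Asli, P. P. Markopoulos, M. Langberg, D. A. Pados, and G. N. Karystinos, "Reduced-rank L1-norm principal-component analysis with performance guarantees," *IEEE Trans. Signal Process.*, vol. 69, 2021, doi: 10.1109/TSP.2020.3039599.

[2] N. Kwak, "Principal component analysis based on L1-norm maximization," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 30, no. 9, pp. 1672–1680, 2008.

[3] F. Nie, H. Huang, C. Ding, D. Luo, and H. Wang, "Robust principal component analysis with non-greedy L1-norm maximization," in *Proc. Int. Joint Conf. Artif. Intell.*, 2011, pp. 1433–1438.

[4] P. P. Markopoulos, G. N. Karystinos, and D. A. Pados, "Optimal algorithms for L1-subspace signal processing," *IEEE Trans. Signal Process.*, vol. 62, no. 19, pp. 5046–5058, 2014.

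[5] P. P. Markopoulos, S. Kundu, S. Chamadia, and D. A. Pados, "Efficient L1-norm principal-component analysis via bit flipping," *IEEE Trans. Signal Process.*, vol. 65, no. 16, pp. 4252–4264, 2017. Numbering follows arXiv:1610.01959.

[6] M. McCoy and J. A. Tropp, "Two proposals for robust PCA using semidefinite programming," *Electron. J. Stat.*, vol. 5, pp. 1123–1160, 2011.

[7] R. Stevens, F. Liao, B. Su, T. Hadjidimoulas, J. Li, and A. Kyrillidis, "Exploiting low-rank objective structure in discrete quadratic optimization," arXiv:2602.20376, 2026.

[8] P. Wang, H. Liu, and A. M.-C. So, "Linear convergence of a proximal alternating minimization method with extrapolation for $\ell_1$-norm principal component analysis," arXiv:2107.07107, 2021.

[9] Y. Yang, "On finite-step convergence of the non-greedy algorithm and proximal alternating minimization method with extrapolation for $L_1$-norm PCA," arXiv:2302.07712, 2023.

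[10] P.-Å. Wedin, "Perturbation bounds in connection with singular value decomposition," *BIT*, vol. 12, pp. 99–111, 1972.

[11] R. E. A. C. Paley, "On orthogonal matrices," *J. Math. Phys.*, vol. 12, pp. 311–320, 1933.

[12] R. Vershynin, *High-Dimensional Probability*. Cambridge, U.K.: Cambridge Univ. Press, 2018.
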